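# ModSGD: Floatless Distributed SGD with Θ(log n)-Bit Words

Claude

*Autonomous unpublished manuscript*

## Abstract

The IntSGD method of Mishchenko et al. (2022) matches the rates of Stochastic Gradient Descent (SGD) while communicating integers, but its theory lets these integers grow without bound. We propose ModSGD, which keeps the convex, non-smooth and non-convex guarantees of IntSGD when the network adds short words with wrap-around. With $n$ devices, it sends $\frac12\log_2 n+O(1)$ bits per coordinate on average, plus a header of eight integers. The word length does not depend on the dimension, the accuracy, the noise or the heterogeneity of the data. We also prove that the order $\log n$ is optimal. On high-dimensional non-convex problems, every all-reduce algorithm with linear speed-up needs $\Omega(d\log n\cdot L\Delta/\delta^2)$ bits to find a $\delta$-stationary point, and ModSGD attains this bound. The lower bound holds for identical data and allows error feedback, local steps and arbitrary encoders.

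## 1 Introduction

Data-parallel training of large models spends much of its time adding gradients across devices. The underlying problem is

$$\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{i=1}^n f_i(x),$$

where device $i$ can sample stochastic gradients of $f_i$. All-reduce and programmable switches (Sapio et al., 2021) perform the addition inside the network, so the messages must be summable without decompression.

**Integer aggregation.** In IntSGD (Mishchenko et al., 2022), all devices multiply their gradients by one adaptive factor and round at random. Theorems 1–3 of that paper give the rates of SGD, provided the integers are added exactly. Three issues remain.

- The integers have no guaranteed size. The authors estimate about $\frac12\log_2(d/n)$ bits per coordinate heuristically, and observe that the integers can blow up on heterogeneous data.
- The implementation clips the integers to fit a machine word. Clipping creates a bias that the theorems do not cover.
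- The paper does not determine how long the words have to be.

**Bounded words.** Global-QSGD (Xin et al., 2023) prevents overflow by normalizing with a norm of all the local gradients. With $s$ uniform levels it uses $1+\log_2(s+1)+\log_2 n$ bits, and its variance grows with the local gradients even when their average vanishes. Its exponential variant and DynamiQ (Han et al., 2026) round partial sums again, which requires more than addition from the network.

The scheme closest to ours is due to Bonawitz et al. (2019), who rotate, round and let the sum wrap around. They accept a fraction of corrupted coordinates and give no convergence theorem. Other modular schemes rely on a known bound on the inputs (Chen et al., 2022) or on their differences (Lu & De Sa, 2020; Davies et al., 2021).

**Lower bounds.** A single device needs $\Omega(d)$ bits per gradient (Mayekar & Tyagi, 2020; Kim, 2026). For non-convex distributed problems, Huang et al. (2022) and Tyurin (2025) prove lower bounds for prescribed families of compressors. We know of no earlier result that forces the word length to grow with $n$ for all optimization algorithms.

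### 1.1 Contributions

Table 1 compares the methods that aggregate by integer addition.

| Method | Bits per coordinate | Rate proved with finite words | Effect of large local gradients |
|---|---|---|---|
| IntSGD | unbounded | no | longer words |
| Bonawitz et al. | chosen by the user | no | none on the wrapped sum |
| Global-QSGD, uniform | $1+\log_2(s+1)+\log_2n$ | yes | larger variance |
| **ModSGD** | $\frac12\log_2n+O(1)$ on average | yes | longer header only |

*Table 1: Integer aggregation schemes.*

- **Rates with short words.** For any $\omega\in(0,1]$, we obtain all three IntSGD guarantees with fewer than $\frac12\log_2n+\log_2\frac1\omega+6$ expected bits per coordinate, plus the header. The factor 2 on their noise terms becomes $1+\omega$. Our assumptions concern only the averaged gradient, and we use no clipping, error feedback or local shifts.
- **Optimality.** We prove a non-convex lower bound for all all-reduce algorithms that matches ModSGD up to a constant factor (Theorem 4).
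- **Acceleration.** The same words support the accelerated convex rate (Appendix A).

## 2 Modular Integer Rounding and ModSGD

As in IntSGD, $\mathrm{Int}(t)$ equals $\lfloor t\rfloor+1$ with probability $t-\lfloor t\rfloor$ and $\lfloor t\rfloor$ otherwise. It is applied independently across coordinates and devices. We write $\bar g=\frac1n\sum_i g_i$, and assume that the devices share a random seed.

### 2.1 Decoding a sum that has wrapped around

In modular arithmetic, overflow of a summand is harmless and only the final sum matters. A fixed modulus still biases the result whenever that sum is large. We therefore make the modulus random.

Fix $q=2^b$ and draw $J\in\{0,1,\dots\}$ with $\mathbb P(J\ge j)=2^{-j}$, so that $\mathbb EJ=1$. For an integer $S$, let $R_j$ be its residue modulo $2^jq$ in $[-2^{j-1}q,\,2^{j-1}q)$. Define

$$\mathrm{Dec}(S)=R_0+\sum_{j=1}^J2^j(R_j-R_{j-1}).$$

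This depends only on $J$ and on $S$ modulo $2^{b+J}$.

**Lemma 1.** For every $S\in\mathbb Z$,
$$\mathbb E\,\mathrm{Dec}(S)=S,\qquad \mathbb E(\mathrm{Dec}(S)-S)^2\le 16S^4/q^2.$$

Let $U$ be an orthogonal matrix with entries of size at most $\sqrt{2/d}$. The discrete cosine transform is one, and it can be applied in $O(d\log d)$ time. Let $D$ be a diagonal matrix of independent random signs. Given $\omega\in(0,1]$ and a radius $r>0$, set

$$b=\Big\lceil\log_2\frac{16\sqrt n}{\omega}\Big\rceil,\qquad \alpha=\frac{\sqrt d}{r\sqrt{n\omega}},\qquad \tilde g=\frac{DU^\top}{n\alpha}\,\mathrm{Dec}\Big(\sum_{i=1}^n\mathrm{Int}(\alpha UDg_i)\Big).\tag{1}$$

Here Dec acts coordinate-wise with one common $J$.

**Lemma 2.** For all $g_1,\dots,g_n\in\mathbb R^d$ and $r>0$, we have $\mathbb E\tilde g=\bar g$ and
$$\mathbb E\|\tilde g-\bar g\|^2\le\omega\Big(\frac5{16}r^2+\frac38\frac{\|\bar g\|^4}{r^2}+\frac18\|\bar g\|^2\Big).$$

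### 2.2 New algorithm: ModSGD

Lemma 2 calls for $r\approx\|\bar g\|$, which no device knows. The devices estimate this norm from a *header* of eight random projections. We call the $d$ short words the *payload*.

> **Algorithm 1: ModSGD.** Parameters: stepsizes $\eta_k$, precision $\omega\in(0,1]$, safeguard $\varepsilon>0$.
>
> For $k=0,1,\dots$, each device $i$ does the following.
>
> 1. Compute a stochastic gradient $g_i^k$ at $x^k$.
> 2. Draw shared $w_1,\dots,w_8\sim\mathcal N(0,I_d)$. Obtain the exact sums $H_l=\sum_i\mathrm{Int}(8\langle w_l,g_i^k\rangle/\varepsilon)$.
> 3. Set $s_k=\frac\varepsilon8\big(1+\frac{\|H\|}{n\sqrt8}\big)$. Choose a radius $r_k\ge s_k$, by default $r_k=s_k$, and compute $\alpha_k$ by (1).
> 4. Draw shared $D_k$ and $J_k$. All-reduce $\mathrm{Int}(\alpha_kUD_kg_i^k)$ modulo $2^{b+J_k}$.
> 5. Form $\tilde g^k$ by (1) and set $x^{k+1}=x^k-\eta_k\tilde g^k$.

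The word lengths $b+J_k$ are determined by the seed, so they are known before training starts.

**Relation to earlier techniques.** Randomized rotation before rounding comes from Suresh et al. (2017), and its combination with wrap-around from Bonawitz et al. (2019). Lemma 1 applies the randomized telescoping of Rhee & Glynn (2015) to the modulus. Zukerman et al. (2025) use such telescoping to debias local compressors. The header is a norm sketch in the style of Alon et al. (1999), and Ullah et al. (2023) also tune compression with a sketch of the mean.

## 3 Analysis of ModSGD

The stepsizes are deterministic, and $\mathbb E_k$ denotes expectation given the history before iteration $k$. We first isolate what is needed from the radii.

**Assumption 1.** The radius $r_k$ is chosen without using $D_k$, $J_k$ or the rounding of the current payload. There is $\rho\ge1$ such that, for all $k$,
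$$\sum_{t=0}^k\eta_t^2\,\mathbb E\|\tilde g^t\|^2\le\rho\sum_{t=0}^k\eta_t^2\big(\mathbb E\|\bar g^t\|^2+\varepsilon^2\big).$$

Section 4 shows that the default radius always satisfies this with $\rho=1+\omega$.

**Challenges in the analysis.** With only a second moment of $\bar g^k$, overflow cannot be excluded at any fixed word length. Lemma 1 removes the resulting bias but introduces a fourth moment, which may be infinite. The header turns it back into a second moment, because $s_k$ tracks the current gradient. After these steps, the usual SGD arguments apply.

Assumptions 2–4 below follow from the corresponding assumptions for IntSGD when the devices sample independently. In the convex cases, $x^*$ is a minimizer, $R=\|x^0-x^*\|$, and $\hat x^k$ is the average of $x^0,\dots,x^k$ with weights proportional to $\eta_t$.

### 3.1 Non-smooth analysis

**Assumption 2.** $\mathbb E_k\bar g^k\in\partial f(x^k)$ and $\mathbb E_k\|\bar g^k\|^2\le G^2+\sigma^2/n$.

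**Theorem 1.** If $f$ is convex and Assumptions 1 and 2 hold, then
$$\mathbb E[f(\hat x^k)-f(x^*)]\le\frac{R^2+\rho\,(G^2+\sigma^2/n+\varepsilon^2)\sum_{t=0}^k\eta_t^2}{2\sum_{t=0}^k\eta_t}.$$

### 3.2 Smooth analysis

The next condition is expected smoothness (Gower et al., 2019).

**Assumption 3.** $\mathbb E_k\bar g^k=\nabla f(x^k)$ and $\mathbb E_k\|\bar g^k\|^2\le\mathcal L(f(x^k)-f(x^*))+\sigma_*^2/n$.

**Theorem 2.** If $f$ is convex, Assumptions 1 and 3 hold, and $\eta_t\le1/(\rho\mathcal L)$, then
$$\mathbb E[f(\hat x^k)-f(x^*)]\le\frac{R^2+\rho\,(\sigma_*^2/n+\varepsilon^2)\sum_{t=0}^k\eta_t^2}{\sum_{t=0}^k\eta_t}.$$

### 3.3 Non-convex analysis

**Assumption 4.** The function $f$ is $L$-smooth and $f(x^0)-\inf f\le\Delta$. Moreover, $\mathbb E_k\bar g^k=\nabla f(x^k)$ and $\mathbb E_k\|\bar g^k-\nabla f(x^k)\|^2\le\sigma^2/n$.

**Theorem 3.** Let Assumptions 1 and 4 hold and $\eta_t\le1/(\rho L)$. Draw $\hat x^k$ from $x^0,\dots,x^k$ with probabilities proportional to $\eta_t$. Then
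$$\mathbb E\|\nabla f(\hat x^k)\|^2\le\frac{2\Delta+\rho L(\sigma^2/n+\varepsilon^2)\sum_{t=0}^k\eta_t^2}{\sum_{t=0}^k\eta_t}.$$

Setting $\rho=2$ and replacing $\varepsilon^2$ by $\varepsilon^2/(4n)$ gives the bounds derived in the IntSGD proofs for unbounded integers.

### 3.4 Explicit complexity results

**Corollary 1.** With the default radius and a suitable constant stepsize, the bounds of Theorems 1, 2 and 3 are, respectively,

1. $O\Big(\dfrac{R\,(G+\sigma/\sqrt n+\varepsilon)}{\sqrt k}\Big)$;
2. $O\Big(\dfrac{\mathcal LR^2}k+\dfrac{R\,(\sigma_*/\sqrt n+\varepsilon)}{\sqrt k}\Big)$;
3. $O\Big(\dfrac{L\Delta}k+\dfrac{\sqrt{L\Delta}\,(\sigma/\sqrt n+\varepsilon)}{\sqrt k}\Big)$.

Decreasing $\varepsilon$ lengthens only the header. In the overparameterized case $\sigma_*=0$, the choice $\varepsilon=\mathcal LR/\sqrt k$ gives the rate $O(1/k)$.

## 4 Design of Scaling Factors

### 4.1 Two rules for the radius

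**Proposition 1.** Let $r_k=s_k$. Conditionally on the history and the current gradients,
$$\mathbb E\|\tilde g^k-\bar g^k\|^2\le\omega(\|\bar g^k\|^2+\varepsilon^2).$$
Hence Assumption 1 holds with $\rho=1+\omega$.

This rule waits for the header before sending the payload, whereas IntSGD communicates once per iteration. Following the IntSGD idea of predicting the scale from the past, we can remove most of the waiting. Fix $\beta\in(0,1)$ and set
$$u_0=\varepsilon/8,\qquad u_{k+1}=\max\{\beta u_k,2s_k\}.$$
Send the payload together with the header, using radius $u_k$. If $s_k>u_k$, discard it and send it again with radius $s_k$. Thus $r_k=\max\{s_k,u_k\}$.

**Proposition 2.** For non-increasing stepsizes, this rule satisfies Assumption 1 with $\rho=1+3\omega/(1-\beta)$. The number of repeated payloads in the first $k$ iterations is at most
$$k\log_2(1/\beta)+\log_2\big(16\max_{t<k}s_t/\varepsilon\big).$$

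Neither rule uses $G$, $\sigma$ or a smoothness constant.

### 4.2 Compression efficiency

A payload has $b+1$ expected bits per coordinate. With $\omega=1$, this is 7 bits for 16 devices and 10 bits for 1024 devices, in any dimension.

**Proposition 3.** The header can be summed without error by modular all-reduce calls of expected total length
$$O\Big(\log\Big(2n+\varepsilon^{-2}\sum_i\mathbb E\|g_i^k\|^2\Big)\Big).$$

This additive term is the only place where the sizes of the local gradients enter.

## 5 Optimality of the Word Length

A method with memory could accumulate gradients, correct old errors, or spread a message over several iterations. We now show that this cannot remove the factor $\log n$ while keeping linear speed-up.

### 5.1 Setup

An *all-reduce algorithm* takes steps of two kinds.

- In a *gradient round*, each device chooses its own point and receives one stochastic gradient there.
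- In a *call*, each device chooses an element of a common nontrivial finite abelian group $\mathbb G$, and all devices receive the sum. The call costs $\log_2|\mathbb G|$ bits.

The kind of step, the group and the stopping time depend on the shared seed and the earlier sums. A device's choices may be arbitrary measurable functions of everything it has seen and of private randomness. The output may depend on the data of all devices.

Let $\mathcal F$ be the class of problems in which $f_1=\dots=f_n=f$, the function $f$ is $L$-smooth, $f(0)-\inf f\le\Delta$, and each gradient carries independent $\mathcal N(0,\sigma^2I_d/d)$ noise. For $\sigma^2\ge n\delta^2$, uncompressed SGD reaches $\mathbb E\|\nabla f\|^2\le\delta^2$ in $O(L\Delta\sigma^2/(n\delta^4))$ rounds.

### 5.2 Matching bounds

**Theorem 4.** There are absolute constants $c,C>0$ with the following property. Let $\kappa\ge1$, $n\ge C\kappa$, $L\Delta\ge C\delta^2$ and $\sigma^2\ge n\delta^2$. Let $d$ be sufficiently large in terms of these parameters. Suppose that an all-reduce algorithm uses at most
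$$T=\kappa\,\frac{L\Delta\sigma^2}{n\delta^4}$$
gradient rounds. Suppose also that, on every problem in $\mathcal F$, it spends at most $M$ bits in expectation and outputs $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\delta^2$. Then
$$M\ge\frac c\kappa\; d\log_2n\;\frac{L\Delta}{\delta^2}.$$

**Corollary 2.** For every fixed $\kappa\ge66$, the smallest possible $M$ in Theorem 4 is $\Theta(d\log n\cdot L\Delta/\delta^2)$. It is attained by ModSGD with local minibatches.

At $\sigma^2=n\delta^2$, we have $T=\kappa L\Delta/\delta^2$. So any all-reduce method with the guarantee of Theorem 3, up to constants, needs $\Omega(\log n)$ bits per coordinate per iteration, averaged over arbitrarily long runs.

The proof hides a chain of random directions in $f$, as in Carmon et al. (2020) and Arjevani et al. (2023). We need a different chain, in which a direction is exposed only after the previous one has been located to constant accuracy. Locating one direction then costs $\Omega(d\log n/\kappa)$ bits.

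The logarithm comes from adding information over dyadic scales. This idea appears in streaming lower bounds for the coin problem (Braverman et al., 2020; 2024). Our argument needs an exponentially small success probability, which we obtain by a change of measure in the spirit of Tyagi & Watanabe (2020).

## 6 Conclusion

Words of $\frac12\log_2n+O(1)$ bits on average suffice for all three guarantees of IntSGD, and the order $\log n$ is necessary for the non-convex one. ModSGD pays for this with a shared seed, a fast transform, a short header and a varying word length. We have not tested it experimentally. The lower bound requires large dimension, leaves the leading constant open, and does not cover convex problems or networks that re-round partial sums.

# Appendix

## A An Accelerated Variant of ModSGD

Proposition 1 gives the growth condition under which Vaswani et al. (2019) accelerate SGD. We include the argument for completeness. Let $\rho=1+\omega$ and $z^0=x^0$, and iterate

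$$y^k=\frac{kx^k+2z^k}{k+2},\qquad x^{k+1}=y^k-\eta\tilde g^k,\qquad z^{k+1}=z^k-\frac{\eta(k+1)}{2\rho}\tilde g^k,$$

where $\tilde g^k$ is formed at $y^k$ with the default radius.

**Theorem 5.** Let $f$ be convex, let Assumption 4 hold at the points $y^k$, and put $\bar\sigma^2=\sigma^2/n+\varepsilon^2$. For $\eta\le1/(\rho L)$ and $k\ge1$,
$$\mathbb E[f(x^k)-f(x^*)]\le\frac{2\rho R^2}{\eta k(k+1)}+\frac{\eta(k+2)\bar\sigma^2}3.$$
For $\eta=\min\{1/(\rho L),R/(\bar\sigma k^{3/2})\}$, this is $O(LR^2/k^2+R\bar\sigma/\sqrt k)$.

## B Proofs

### B.1 Proofs for ModSGD

#### B.1.1 Proof of Lemma 1

Put $E_j=S-R_j$ and $M_j=2^j\mathbf 1\{J\ge j\}$. Since $|R_j|\le|S|$, we have $|E_j|\le2|S|$. Also $E_j=0$ whenever $2^j>x$, where $x=2|S|/q$. Summation by parts gives the finite sum
$$\mathrm{Dec}(S)-S=\sum_{j\ge0}(M_{j+1}-M_j)E_j.$$
The sequence $M_j$ is a martingale with $\mathbb E(M_{j+1}-M_j)^2=2^j$. The error therefore has mean zero, and its second moment is
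$$\sum_j2^jE_j^2\le4S^2\sum_{j\ge0:\,2^j\le x}2^j\le4S^2x^2.$$
For the last step, the sum is empty if $x<1$, and is at most $2x-1\le x^2$ otherwise. ∎

#### B.1.2 Proof of Lemma 2

Write the integer sum in (1) as $S=Y+N$, where $Y=n\alpha UD\bar g$. Given $D$, each $N_j$ is a sum of $n$ independent centered Bernoulli variables. Each of these has variance at most $1/4$ and fourth moment at most $1/12$. Hence, given $D$,
$$\mathbb EN_j=0,\qquad \mathbb EN_j^2\le n/4,\qquad \mathbb EN_j^4\le3n^2/16.$$
Unbiasedness now follows from Lemma 1. The inequality $4Y_jN_j^3\le2Y_j^2N_j^2+2N_j^4$ gives
$$\mathbb E[S_j^4\mid D]\le Y_j^4+2nY_j^2+n^2.$$

Each $Y_j$ is a Rademacher sum, so $\mathbb EY_j^4\le3(\mathbb EY_j^2)^2$. Moreover $\mathbb EY_j^2\le2\|Y\|^2/d$, where $\|Y\|=n\alpha\|\bar g\|$ is deterministic. Thus $\sum_j\mathbb EY_j^4\le6\|Y\|^4/d$. By Lemma 1 and $16/q^2\le\omega^2/(16n)$,
$$\mathbb E\|\mathrm{Dec}(S)-Y\|^2\le\frac{nd}4+\frac{\omega^2}{16n}\Big(\frac{6\|Y\|^4}d+2n\|Y\|^2+n^2d\Big).$$
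Dividing by $(n\alpha)^2=nd/(\omega r^2)$ yields
$$\mathbb E\|\tilde g-\bar g\|^2\le\frac{\omega r^2}4+\frac{3\omega\|\bar g\|^4}{8r^2}+\frac{\omega^2\|\bar g\|^2}8+\frac{\omega^3r^2}{16}.$$
The claim follows from $\omega\le1$. ∎

#### B.1.3 Proofs of Theorems 1–3 and Corollary 1

All expectations below are finite, by induction on $k$. Under Assumption 3 this uses that $f$ grows at most quadratically, which follows from $\|\nabla f\|^2\le\mathcal L(f-f(x^*))+\sigma_*^2/n$.

In the convex cases, expand $\|x^{t+1}-x^*\|^2$, use unbiasedness and convexity, and sum over $t$. Assumption 1 gives
$$2\sum_{t=0}^k\eta_t\,\mathbb E[f(x^t)-f(x^*)]\le R^2+\rho\sum_{t=0}^k\eta_t^2\big(\mathbb E\|\bar g^t\|^2+\varepsilon^2\big).$$
Assumption 2 and Jensen's inequality prove Theorem 1. Under Assumption 3, the function gaps appear on the right with coefficients $\rho\mathcal L\eta_t^2\le\eta_t$. Moving them to the left proves Theorem 2.

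In the non-convex case, summing the descent inequality gives
$$\sum_{t=0}^k\eta_t\,\mathbb E\|\nabla f(x^t)\|^2\le\Delta+\frac{\rho L}2\sum_{t=0}^k\eta_t^2\Big(\mathbb E\|\nabla f(x^t)\|^2+\frac{\sigma^2}n+\varepsilon^2\Big).$$
Theorem 3 follows from $\rho L\eta_t\le1$.

For a constant stepsize, each bound is at most an expression $A/(\eta k)+A'\eta$. Corollary 1 follows by taking $\eta=\sqrt{A/(A'k)}$, or the largest admissible stepsize if that is smaller. ∎

#### B.1.4 Proof of Proposition 1

Let $p^2=\frac18\sum_l\langle w_l,\bar g^k\rangle^2$, which is distributed as $\|\bar g^k\|^2\chi_8^2/8$. Each $\varepsilon H_l/(8n)$ is within $\varepsilon/8$ of $\langle w_l,\bar g^k\rangle$. Hence $p\le s_k\le p+\varepsilon/4$. Cauchy–Schwarz and $\mathbb E[1/\chi^2_8]=1/6$ give
$$\mathbb Es_k^2\le\frac{17}{16}(\|\bar g^k\|^2+\varepsilon^2),\qquad \mathbb E\frac{\|\bar g^k\|^4}{s_k^2}\le\frac43\|\bar g^k\|^2.\tag{2}$$
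Apply Lemma 2 conditionally on the header, and note that $\frac{85}{256}+\frac12+\frac18<1$. ∎

#### B.1.5 Proof of Proposition 2

The decision to repeat depends only on headers, so Lemma 2 applies with $r_k=\max\{s_k,u_k\}$. We have $r_0=s_0$, and $u_t^2\le4\sum_{j<t}\beta^{t-1-j}s_j^2$ for $t\ge1$. Since the stepsizes do not increase,
$$\sum_{t\le k}\eta_t^2r_t^2\le\frac5{1-\beta}\sum_{t\le k}\eta_t^2s_t^2.$$
Combine this with $r_t\ge s_t$, Lemma 2 and (2). Assumption 1 follows because $\frac{425}{256(1-\beta)}+\frac58\le\frac3{1-\beta}$.

A repeat at iteration $t$ implies $u_{t+1}\ge2u_t$, and $u_{t+1}\ge\beta u_t$ always holds. If there are $m$ repeats, then $2^m\beta^k\varepsilon/8\le u_k\le2\max_{t<k}s_t$. Taking logarithms proves the second claim. ∎

#### B.1.6 Proof of Proposition 3

Start with $c=\lceil\log_2(2n)\rceil$. Each device sends its eight integers modulo $2^{2c}$, and one flag modulo $2^c$. The flag is 1 if any of its integers has absolute value at least $2^c$, and 0 otherwise.

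If the flags sum to zero, then $|H_l|<n2^c\le2^{2c-1}$, so the residues determine $H$. Otherwise, double $c$ and repeat with the same integers.

The total length is $O(\log(2n+h^2))$, where $h$ is the largest absolute value among the integers. Since $\mathbb Eh^2\le2+1024\,\varepsilon^{-2}\sum_i\mathbb E\|g_i^k\|^2$, Jensen's inequality completes the proof. ∎

#### B.1.7 Proof of Theorem 5

Put $a_t=\eta(t+1)/(2\rho)$ and $A_t=\eta t(t+1)/(4\rho)$. Then
$$A_{t+1}=A_t+a_t,\qquad A_{t+1}y^t=A_tx^t+a_tz^t,\qquad \rho a_t^2\le\eta A_{t+1}.$$
Let $g=\nabla f(y^t)$. Proposition 1 gives $\mathbb E_t\|\tilde g^t\|^2\le\rho(\|g\|^2+\bar\sigma^2)$. Smoothness, the update of $z^t$ and convexity give, respectively,

$$\begin{aligned}
\mathbb E_tf(x^{t+1})&\le f(y^t)-\tfrac\eta2\|g\|^2+\tfrac\eta2\bar\sigma^2,\\
\tfrac12\mathbb E_t\|z^{t+1}-x^*\|^2&\le\tfrac12\|z^t-x^*\|^2-a_t\langle g,z^t-x^*\rangle+\tfrac\eta2A_{t+1}(\|g\|^2+\bar\sigma^2),\\
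A_{t+1}(f(y^t)-f(x^*))&\le A_t(f(x^t)-f(x^*))+a_t\langle g,z^t-x^*\rangle.
\end{aligned}$$

Therefore $A_t(f(x^t)-f(x^*))+\frac12\|z^t-x^*\|^2$ increases in expectation by at most $\eta A_{t+1}\bar\sigma^2$ at step $t$. Sum over $t<k$ and use $\sum_{t<k}A_{t+1}=A_k(k+2)/3$. ∎

### B.2 Proofs for the lower bound

A *protocol* is a deterministic, adaptive sequence of calls in which each device holds one fixed input. Its transcript $\Pi$ is the list of sums. If it always spends at most $B$ bits, then it has at most $2^B$ transcripts, by Kraft's inequality.

#### B.2.1 Correlating with a sum

**Lemma 3.** Let $N\ge2$ be a power of two and $\gamma\in(0,1]$. Let the inputs $X_1,\dots,X_N$ be independent, each either $\mathcal N(0,I_d)$ or identically zero. Suppose that a protocol spends at most $B\le\gamma^2d\log_2N/16$ bits. Then every $u=u(\Pi)$ with $\|u\|\le1$ satisfies
$$\mathbb P\Big(\Big\langle u,\sum_iX_i\Big\rangle\ge\gamma\sqrt{Nd}\Big)\le\exp\Big(-\frac{\gamma^4d}{32N^2}\Big).$$

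*Proof.* Call the event $E$, and put $\mu=\gamma^2/(4N)$. Suppose that $\mathbb P(E)=e^{-h}$ with $h<\mu^2d/2$. Let $\nu=\mathbb P(\cdot\mid E)$. By Jensen's inequality, every random variable $W$ considered below satisfies
$$\mathbb E_\nu W\le h+\ln\mathbb Ee^W.\tag{3}$$
For a set $A$ of devices, let $Z_A=\sum_{i\in A}X_i$, and let $X_{-A}$ be the list of inputs outside $A$.

*Step 1: structure of the transcript.* Fix a transcript $\tau$, viewed as an element of the product of the groups it uses. Let $\Phi_i^\tau(X_i)$ be the list of messages that device $i$ would send if the announced sums were $\tau$. Put $\Phi_A^\tau=\sum_{i\in A}\Phi_i^\tau(X_i)$. Induction over the calls shows that $\Pi=\tau$ if and only if $\Phi^\tau_{[N]}=\tau$.

Fix $s\in\{2,4,\dots,N\}$ and split the devices into consecutive blocks of size $s$. Let $\Gamma$ consist of $\Pi$ and the values $\Phi_A^\Pi$ for all blocks $A$. It has two properties.

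- The blocks are independent given $\Gamma$ under $\mathbb P$. Indeed, each value of $\Gamma$ corresponds to a product event $\bigcap_A\{\Phi_A^\tau=t_A\}$ with $\sum_At_A=\tau$.
- For each block $A$, the pair $(\Pi,X_{-A})$ determines $\Gamma$. Indeed, $\Phi_A^\Pi$ is found by subtracting the other blocks from $\Pi$.

Define $\varphi_A=\mathbb E_\nu[Z_A\mid\Gamma]$, taken to be zero on values of $\Gamma$ that have $\nu$-probability zero.

*Step 2: the $\varphi_A$ are almost orthogonal.* Let $A\ne A'$ be blocks, and fix a value $t$ of $\Gamma$ with $p_t=\mathbb P(E\mid\Gamma=t)>0$. Given $\Gamma=t$, the law of $Z_A$ under $\nu$ has density at most $1/p_t$ with respect to its law under $\mathbb P$. The same holds for $Z_{A'}$. Apply Jensen's inequality to independent draws from the two $\nu$-laws, and then use the first property:
$$e^{\mu\langle\varphi_A,\varphi_{A'}\rangle/s}\le p_t^{-2}\,\mathbb E\big[e^{\mu\langle Z_A,Z_{A'}\rangle/s}\mid\Gamma=t\big].$$
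Take square roots and average with the weights $\nu(\Gamma=t)=e^hp_t\mathbb P(\Gamma=t)$. This gives
$$\mathbb E_\nu e^{\mu\langle\varphi_A,\varphi_{A'}\rangle/(2s)}\le e^h\big(\mathbb Ee^{\mu\langle Z_A,Z_{A'}\rangle/s}\big)^{1/2}\le e^h(1-\mu^2)^{-d/4}\le e^{\mu^2d}.$$
Hence $\mathbb E_\nu\langle\varphi_A,\varphi_{A'}\rangle\le2s\mu d$.

Since $u$ is a function of $\Gamma$, we also have $\mathbb E_\nu\|\sum_A\varphi_A\|^2\ge(\mathbb E_\nu\langle u,Z_{[N]}\rangle)^2\ge\gamma^2Nd$. There are at most $(N/s)^2$ cross terms, so
$$\sum_A\mathbb E_\nu\|\varphi_A\|^2\ge\gamma^2Nd/2.\tag{4}$$

*Step 3: every scale costs bits.* Let $p_A(\tau)=\mathbb P(\Pi=\tau\mid X_{-A})$ and $\ell_A=-\ln p_A(\Pi)$. Then $\ell_A\ge0$ and $\mathbb Ee^{\ell_A}\le2^B$. If $A_1,A_2$ are the halves of a block $A$, we claim that
$$\mathbb E\exp\Big(\frac{\langle\varphi_A,Z_{A_1}\rangle}s-\frac{\|\varphi_A\|^2}{4s}-\ell_A+\ell_{A_2}\Big)\le1.\tag{5}$$
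Condition on $X_{-A_2}$ and sum over the values $\tau$ of $\Pi$. The weight $p_{A_2}(\tau)$ cancels $e^{\ell_{A_2}}$, which leaves at most
$$\sum_\tau p_A(\tau)\exp\Big(\frac{\langle\varphi_A,Z_{A_1}\rangle}s-\frac{\|\varphi_A\|^2}{4s}\Big).$$
By the second property, $\varphi_A$ here depends only on $\tau$ and $X_{-A}$, as does $p_A(\tau)$. The centered Gaussian $Z_{A_1}$ is independent of $X_{-A}$ and has covariance at most $(s/2)I$. Integrating over it proves (5).

Apply (3) to (5), exchange the halves, and average. Since $\mathbb E_\nu\langle\varphi_A,Z_A\rangle=\mathbb E_\nu\|\varphi_A\|^2$, we get
$$\mathbb E_\nu\Big[\ell_A-\frac{\ell_{A_1}+\ell_{A_2}}2\Big]\ge\frac{\mathbb E_\nu\|\varphi_A\|^2}{4s}-h.$$
By (4), the right side averages to at least $\gamma^2d/8-h$ over the blocks of size $s$. Summing over the $\log_2N$ sizes and using (3) once more,
$$B\ln2+h\ge\mathbb E_\nu\ell_{[N]}\ge(\gamma^2d/8-h)\log_2N.$$
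Since $h\le\gamma^2d/128$, this contradicts the bound on $B$. ∎

#### B.2.2 Locating one direction

**Lemma 4.** Let $8\le\zeta\le\sqrt n$. There is $c_1=c_1(n,\zeta)>0$ such that the following holds for all sufficiently large $d$. Let $v\sim\mathcal N(0,I_d/d)$, and give device $i$ the input $Y_i=v+\zeta X_i/\sqrt d$, with independent $X_i\sim\mathcal N(0,I_d)$. Suppose that a protocol spends at most
$$B=\frac{\zeta^2d\log_2n}{512\,n}\tag{6}$$
bits. If $y$ is a function of $\Pi$ and one device's input, then $\mathbb P(\|y-v\|\le1/4)\le e^{-c_1d}$.

*Proof.* Say the device is number 1. Let $N\in[n,2n)$ be a power of two, and put
$$\gamma=\frac\zeta{4\sqrt N},\qquad \xi=\frac{\gamma^2}{8N},\qquad \lambda=\frac{\xi\zeta^2}n<1.$$
Call an event *negligible* if its probability is $e^{-\Omega(d)}$, with constants depending only on $n$ and $\zeta$.

Let $u=y/\|y\|$, with $u=0$ if $y=0$. The event $\|v\|^2<5/8$ is negligible. Outside it, $\|y-v\|\le1/4$ implies $\langle u,v\rangle\ge3/4$.

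Write $v=v'+w$, with independent centered Gaussians of covariances $(1-\lambda)I/d$ and $\lambda I/d$. Define
$$\tilde X_i=\sqrt d\,(Y_i-v')/\zeta=X_i+\sqrt d\,w/\zeta.$$
Gaussian regression gives two decompositions,
$$w=\lambda v+e_1,\qquad w=\frac\lambda{\zeta\sqrt d\,(1+\xi)}\sum_i\tilde X_i+e_2.$$
Here $e_1$ is independent of $(v,X)$ and $e_2$ is independent of $(v',\tilde X)$. Both are centered Gaussians with covariance at most $\lambda I/d$.

The vector $u$ is a function of $(v,X)$, and also a function of $(v',\tilde X)$. Thus, outside a negligible event, $|\langle u,e_1\rangle|$ and $|\langle u,e_2\rangle|$ are at most $\lambda/8$, and $\|\tilde X_1\|\le2\sqrt d$. In that case $\langle u,v\rangle\ge3/4$ implies
$$\Big\langle u,\sum_{i\ge2}\tilde X_i\Big\rangle\ge\frac{\zeta\sqrt d}2-2\sqrt d\ge\frac{\zeta\sqrt d}4=\gamma\sqrt{Nd}.\tag{7}$$

It remains to show that (7) is negligible. Suppose first that the $\tilde X_i$ were independent standard Gaussians, independent of $v'$. Fix $v'$ and $\tilde X_1$, regard device 1 as having input zero, and add $N-n$ devices that always send zero. By (6), Lemma 3 applies and bounds the probability of (7) by $e^{-2\xi^2d}$.

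The actual $\tilde X$ is independent of $v'$. Its covariance has $d$ eigenvalues equal to $1+\xi$ and all others equal to 1. Its density with respect to the standard Gaussian law therefore has second moment $(1-\xi^2)^{-d/2}\le e^{\xi^2d}$. By Cauchy–Schwarz, (7) has probability at most $e^{-\xi^2d/2}$. ∎

#### B.2.3 The hard function

Fix a smooth non-increasing function $\chi$ that equals 1 on $(-\infty,1]$, equals 0 on $[2,\infty)$, and has $|\chi'|\le2$. For an integer $K\ge6$, put $\theta=10^{-4}/\sqrt K$. Define $a$ by
$$a(0)=0,\qquad a'(t)=\min\{2(t-\theta)_+,1\}.$$

Let $V$ have columns $v_1,\dots,v_K$. Call $V$ *good* if $\|V^\top V-I\|\le\theta$ in operator norm. For $P\subseteq[K-1]$, let $v_P=\sum_{j\in P}v_j$, and let $j(P)$ be the smallest positive integer outside $P$. For $k\le K$, define

$$F_k(x)=\frac{\|x\|^2}2-\chi\Big(\frac{\|x\|^2}{4K}\Big)\sum_{j\le k}a(\langle v_j,x\rangle)-\frac1{400}\sum_{P\subseteq[k-1]}\langle v_{j(P)},x\rangle\,\chi\big(32\|x-v_P\|^2\big).$$

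Set $F=F_K$, and call the summands of the last sum *bumps*. The function $F_k$ depends only on $v_1,\dots,v_k$. We use two more terms:

- $x$ *locates* $v_k$ if $\|x-v_P-v_k\|\le1/4$ for some $P\subseteq[k-1]$;
- $x$ is *$k$-lucky* if $\|x\|^2\le8K$ and $\langle v_l,x\rangle\ge\theta$ for some $l>k$.

**Lemma 5.** There is an absolute constant $\ell\ge1$ such that, for every good $V$:

1. $F$ is $\ell$-smooth and $F(0)-\inf F\le K$.
2. If $\langle v_K,x\rangle\le1/2$ or $\|x\|^2\ge4K$, then $\|\nabla F(x)\|>1/800$.
3. If $x$ does not locate $v_k$ and is not $k$-lucky, then $\nabla F(x)=\nabla F_k(x)$.

*Proof.* Write $z=V^\top x$, and note that $\|V\|\le1.001$. The bump $P$ is supported in the ball of radius $1/4$ around $v_P$. These balls are disjoint and lie inside $\{\|x\|^2<4K\}$. On the ball around $v_P$,
$$|z_l-\mathbf 1\{l\in P\}|\le0.26\quad\text{for all }l.\tag{8}$$
So each bump has gradient of norm at most $1.001+0.26\cdot32<10$, and Hessian bounded by an absolute constant.

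(1) On $\{\|x\|^2\le8K\}$, the sum $\sum_ja(z_j)$ is $O(K)$. Its gradient is $O(\sqrt K)$ and is $O(1)$-Lipschitz. The cutoff multiplying it has gradient $O(K^{-1/2})$ and Hessian $O(K^{-1})$. The product rule gives smoothness. Also $F(0)=0$, and
$$F(x)\ge\tfrac12\|x\|^2-1.001\sqrt K\|x\|-\tfrac1{400}\ge-K.$$

(2) Let $\|x\|^2\ge4K$. Since $a\ge0$ and $\chi'\le0$, we have $\langle x,\nabla F(x)\rangle\ge\|x\|^2-1.001\sqrt K\|x\|$. Thus $\|\nabla F(x)\|\ge0.99\sqrt K$.

Now let $\|x\|^2<4K$ and $z_K\le1/2$, and suppose that $\|\nabla F(x)\|\le1/800$. Applying $a'$ coordinate-wise,
$$\|x-Va'(z)\|\le\tfrac1{800}+\tfrac{10}{400}=0.02625.$$
Multiplying by $V^\top$ and using goodness gives $\|z-a'(z)\|\le0.027$.

For every real $t$, we have $|t-a'(t)|\ge\operatorname{dist}(t,\{0,1\})-2\theta$. So $z$ is within $0.03$ of the indicator vector of some set $P$, and $K\notin P$. Then $a'(z)$ is within $0.06$ of that vector, and $\|x-v_P\|\le0.1$. In particular, the cutoff of bump $P$ equals 1 near $x$.

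For $j=j(P)$ we have $z_j\le0.03$, and therefore $z_j-a'(z_j)\le\theta$. It follows that
$$\langle v_j,\nabla F(x)\rangle\le\theta+\theta\sqrt K-\frac{1-\theta}{400}<-0.002.$$
This contradicts $\|\nabla F(x)\|\le1/800$.

(3) If $\|x\|^2>8K$, both gradients equal $x$. Otherwise $z_l<\theta$ for all $l>k$, so the terms $a(z_l)$ with $l>k$ vanish near $x$. By (8), so do the bumps with $\max P>k$. The bumps with $\max P=k$ vanish near $x$ because $x$ does not locate $v_k$. ∎

#### B.2.4 Proof of Theorem 4

*Scaling.* Put
$$g=1600\delta,\qquad K=\Big\lfloor\frac{L\Delta}{\ell g^2}\Big\rfloor,\qquad f(x)=\frac{\ell g^2}L\,F\Big(\frac{Lx}{\ell g}\Big).$$
For large $C$ we have $K\ge6$, and $f\in\mathcal F$ whenever $V$ is good. After rescaling, the algorithm works on $F$ with noise $\mathcal N(0,\sigma_0^2I/d)$, where $\sigma_0=\sigma/g$. It guarantees $\mathbb E\|\nabla F(\hat x)\|^2\le1600^{-2}$.

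Let $m=\lceil3T/K\rceil$ and $\zeta^2=\sigma_0^2/(4m)$. Since $\sigma^2\ge n\delta^2$, we have $m=\Theta(\kappa\sigma^2/(n\delta^2))$ and $\zeta^2=\Theta(n/\kappa)$, with absolute constants. Also $\zeta^2\le n$, and $\zeta\ge8$ for large $C$. Take $B$ from (6), so that $B=\Theta(d\log_2n/\kappa)$. It suffices to show that $M>KB/6$.

Suppose that $M\le KB/6$. Draw $v_1,\dots,v_K$ independently from $\mathcal N(0,I_d/d)$. Below, $o(1)$ refers to $d\to\infty$ and is uniform over algorithms. The matrix $V$ is good with probability $1-o(1)$.

Interrupt the algorithm before any call that would bring its cost above $KB/3$. For each good $V$, Markov's inequality shows that this happens with probability at most $1/2$.

*Epochs.* Divide the run into epochs $1,2,\dots$. An epoch ends immediately after its $m$-th gradient round, or immediately after the call that brings its own cost above $B$, whichever comes first. At most $T/m+K/3\le2K/3$ epochs are completed, so epoch $K$ is never reached. Every query is preceded by at most $B$ bits within its epoch.

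Consider the *modified run*, which uses the same randomness but answers the queries of epoch $k$ with $\nabla F_k$ in place of $\nabla F$. In this run, everything up to the end of epoch $k$ is independent of $v_{k+1},\dots,v_K$. A given query of epoch $k$ is therefore $k$-lucky with probability at most $Ke^{-\theta^2d/(16K)}$. Likewise, the probability that the run produces an output violating the hypothesis of Lemma 5(2) is $o(1)$.

*With probability $1-o(1)$, no query of epoch $k$ locates $v_k$.* In the modified run, condition on $v_1,\dots,v_{k-1}$, on all the algorithm's randomness, and on everything before epoch $k$. The vector $v=v_k$ still has law $\mathcal N(0,I/d)$. Differentiating $F_k$ gives
$$\nabla F_k(x)=\psi(x,z)-\phi(x,z)\,v,\qquad z=\langle v,x\rangle.$$
The vector function $\psi$ and the scalar function $\phi\in[0,2]$ are now fixed. Both are $O(1)$-Lipschitz in $z$, and neither depends on $z$ when $\|x\|^2>8K$.

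Replace $z$ in this formula by the nearest multiple $\hat z$ of $1/d$ in $[-6\sqrt K,6\sqrt K]$. When $\|v\|\le2$, this moves the mean of each of the at most $nm$ answers by $O(1/d)$. Given such a $v$, the Kullback–Leibler divergence between the two laws of the epoch is $O(nm/(\sigma_0^2d))$, by the chain rule. By Pinsker's inequality, the replacement changes all probabilities by $o(1)$.

Let $G_{i,t}$ and $G'_{i,t}$ be independent standard Gaussian vectors, and put $Y_{i,t}=v+\sigma_0G_{i,t}/(2\sqrt d)$ for $t\le m$. The $t$-th answer to device $i$ can be generated as
$$\psi(x,\hat z)-\phi(x,\hat z)\,Y_{i,t}+\sigma_0\sqrt{1-\phi(x,\hat z)^2/4}\;G'_{i,t}/\sqrt d.\tag{9}$$
The averages $Y_i=\frac1m\sum_tY_{i,t}$ have the law required in Lemma 4. The differences $Y_{i,t}-Y_i$ and the vectors $G'_{i,t}$ are jointly independent of $(v,Y_1,\dots,Y_n)$. Condition on them as well.

Fix any table that assigns a grid value to each pair $(i,t)$. Run the epoch using (9), with the table entries in place of the true values $\hat z$, and stop before its cost exceeds $B$. Device $i$ can compute all its answers from $Y_i$ and the announced sums. This is therefore a protocol as in Lemma 4.

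Apply that lemma to $y=x-v_P$, for each query $x$ and each $P\subseteq[k-1]$. For the fixed table, some query locates $v$ with probability at most $nm2^Ke^{-c_1d}$.

The queries of the run with the true values $\hat z$ coincide with those of the run for one of the tables. There are at most $(12d\sqrt K+1)^{nm}$ tables, which is a polynomial in $d$. A union bound over the tables proves the claim.

*Conclusion.* Take a union bound over epochs and queries. By Lemma 5(3) and induction over the steps, the modified and real runs coincide with probability $1-o(1)$.

Hence, with probability at least $1/2-o(1)$, the matrix $V$ is good, the real run is not interrupted, and $\|\nabla F(\hat x)\|>1/800$. For large $d$, some good $V$ therefore satisfies
$$\mathbb E\|\nabla F(\hat x)\|^2\ge\tfrac13\cdot800^{-2}>1600^{-2}.$$
This contradicts the guarantee of the algorithm. ∎

#### B.2.5 Proof of Corollary 2

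The lower bound is Theorem 4. For the upper bound, let each device average $\lceil\sigma^2/(n\delta^2)\rceil$ stochastic gradients per iteration, so that $\bar g^t$ has variance at most $\delta^2$. Run $k=\lceil32L\Delta/\delta^2\rceil$ iterations of ModSGD from $x^0=0$, with the default radius, $\omega=1$, $\varepsilon=\delta$ and $\eta_t=1/(8L)$. This uses at most $66L\Delta\sigma^2/(n\delta^4)$ gradient rounds. Theorem 3 gives
$$\frac1k\sum_{t<k}\mathbb E\|\nabla f(x^t)\|^2\le\frac{16L\Delta}k+\frac{\delta^2}2\le\delta^2.$$

The payloads cost $kd(b+1)=O(kd\log n)$ bits in expectation. For the headers, $\mathbb E\|g_i^t\|^2\le\mathbb E\|\nabla f(x^t)\|^2+n\delta^2$. By Proposition 3, the last display and Jensen's inequality, they cost $O(k\log n)$ bits in total. ∎
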